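# Lower bounds for checking local optimality of an edge-convex quadratic over a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Hungerford showed that, for fixed $m$, local optimality of an edge-convex quadratic in $n$ variables over a box with $m$ further linear constraints can be checked in polynomial time. We study how far this result can be improved. Let $r$ be the rank of the further constraints. If the objective is convex in every set of $r+1$ variables, then $2n$ linear programs decide whether a KKT point is a local maximizer, however large $r$ is. Our main result is that, when $r$ is part of the input, the problem is strongly coNP-hard for edge-convex objectives that are strictly convex in every set of $r-1$ variables and whose Hessian has at most one negative eigenvalue. This threshold is exact when $r\ge2$, the polyhedron has an interior, and the gradient vanishes at the given point. For fixed $m$, we show that $O(n^{m+2})$ of the second-order edge inequalities suffice, and that this order is optimal for conditions without auxiliary variables. Under the exponential time hypothesis, the exponent of any algorithm must grow linearly with $m$.

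## 1 Introduction

We study the quadratic program

$$\max\ f(\mathbf x)=\mathbf c^{\mathsf T}\mathbf x+\tfrac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x\quad\text{subject to}\quad \mathbf x\in\mathcal P=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\le\mathbf b,\ \boldsymbol\ell\le\mathbf x\le\mathbf u\},\tag{1.1}$$

where $\mathbf Q$ is symmetric and $\mathbf A\in\mathbb R^{m\times n}$ has rank $r$. Write $q(\mathbf d)=\mathbf d^{\mathsf T}\mathbf Q\mathbf d$. The Karush–Kuhn–Tucker (KKT) conditions can be checked by linear programming, so we assume throughout that the given point $\mathbf x^*$ satisfies them.

The critical cone $\mathcal C$ consists of the feasible directions $\mathbf d$ with $\nabla f(\mathbf x^*)\mathbf d=0$. The active constraints and the KKT multipliers give it the form

$$\mathcal C=\{\mathbf d\in\mathcal T:\mathbf A\mathbf d\in\mathcal K\},\tag{1.2}$$

where $\mathcal T\subset\mathbb R^n$ and $\mathcal K\subset\mathbb R^m$ are Cartesian products with factors $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. By the theorem of Contesse [4] and Borwein [2], $\mathbf x^*$ is a local maximizer if and only if

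$$q(\mathbf d)\le0\quad\text{for every }\mathbf d\in\mathcal C.\tag{1.3}$$

Let $\mathcal D$ be the set of unit vectors parallel to edges of $\mathcal P$. The objective is *edge-convex* if $q\ge0$ on $\mathcal D$. Hager and Hungerford [9, Corollaries 2.2 and 3.3] proved that

$$\mathcal C=\operatorname{span}_+(\mathcal C\cap\mathcal D),\tag{1.4}$$

and that for an edge-convex objective, (1.3) is equivalent to

$$(\mathbf d^1)^{\mathsf T}\mathbf Q\mathbf d^2\le0\quad\text{for every }\mathbf d^1,\mathbf d^2\in\mathcal C\cap\mathcal D.\tag{1.5}$$

For fixed $m$ there are $O(n^{2m+2})$ such inequalities, so the test takes polynomial time [9, Corollary 4.1].

Two stronger hypotheses will play a role. A *circuit* is a nonzero vector $\mathbf d$ such that the rows of $\mathbf A$ and of the identity matrix that vanish on $\mathbf d$ together have rank $n-1$. We call $f$ *circuit convex* if $q\ge0$ on all circuits. Every edge direction is a circuit, so such an $f$ is edge-convex for every choice of $\mathbf b$, $\boldsymbol\ell$ and $\mathbf u$. We call $f$ *$k$-convex* if all principal submatrices of $\mathbf Q$ of order at most $k$ are positive semidefinite. A circuit has at most $r+1$ nonzero entries, which gives Tardella's criterion [14]:

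$$(r+1)\text{-convex}\ \Longrightarrow\ \text{circuit convex}\ \Longrightarrow\ \text{edge-convex}.$$

In [9], $k$-convexity is required only over $\mathcal P$. That definition agrees with ours when $\mathcal P$ has an interior point, and can be weaker otherwise.

The test in [9] has an exponent that grows with the number of constraints, even for $(r+1)$-convex objectives [9, Corollary 4.3]. We show that for these objectives the growth can be removed. Our main result, Theorem 3.4, shows that a small relaxation of the hypothesis makes the problem intractable. When $r$ is part of the input, checking local optimality is strongly coNP-hard for objectives that are both circuit convex and $(r-1)$-convex. In the hard instances, $f$ becomes strictly convex as soon as any one variable is fixed.

Without convexity assumptions, it is hard to recognize a local optimum [10,12] or to find one [1]. Finding one remains hard over a box when, in our sign convention, $\mathbf Q$ has only two positive eigenvalues [16]. The closest earlier work is that of Freund and Orlin [7]. They showed that it is hard to decide whether a polyhedron given by inequalities lies in a given ball, or in the convex hull of given points. The second problem is bilinear, so hardness for edge-convex objectives with unrestricted $m$ is essentially contained in their work. A nonzero bilinear form, however, is not even 2-convex. The first problem leads to a nearly convex objective, but any vertex inside the ball destroys edge convexity. The same obstacle arises with integrality testing [11], since the fractional vertices of a polytope in the unit cube lie inside the sphere circumscribed about the cube.

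We therefore need hard instances with no vertex inside the ball. We obtain them from the flow polytope of a discounted Markov decision process, whose vertices are known to be the deterministic policies [13]. Feinberg [5] used this polytope to encode Hamiltonian cycles, and Fukuda, Liebling and Margot [8] proved that related questions about the existence of special vertices are hard.

Section 2 treats $(r+1)$-convex and $r$-convex objectives, and Sect. 3 contains the main example. Section 4 returns to fixed $m$. There we reduce (1.5) to $O(n^{m+2})$ inequalities, prove a matching lower bound for conditions without auxiliary variables, and give a conditional lower bound on the running time. A running time bound of the same type for piecewise affine functions, with the dimension as parameter, appears in [15].

**Notation** The vector $\mathbf e_j$ is the $j$th unit vector, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For an index set $S$, $\mathbb R^S$ is the space of vectors with support in $S$, and $\mathbf A_S$ consists of the columns of $\mathbf A$ indexed by $S$. The set of nonnegative combinations is denoted $\operatorname{span}_+$. In complexity statements all data are rational.

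## 2 Optimality conditions for $k$-convex functions

We use the following observation twice. Suppose that $\mathbf d\in\mathcal C$ has support $S$ and that $\mathbf A_S$ has rank $r$. For any $\mathbf w\in\mathcal T$ there is $\mathbf h\in\mathbb R^S$ with $\mathbf A(\mathbf w+\mathbf h)=\mathbf 0$, and then

$$\mathbf d+\varepsilon(\mathbf w+\mathbf h)\in\mathcal C\quad\text{for all small }\varepsilon>0.\tag{2.1}$$

Indeed, the image under $\mathbf A$ is unchanged, the entries in $S$ keep their signs, and the other entries are those of $\varepsilon\mathbf w$.

**Theorem 2.1** *If $f$ is $(r+1)$-convex, then the KKT point $\mathbf x^*$ is a local maximizer if and only if*

$$\mathbf w^{\mathsf T}\mathbf Q\mathbf d\le0\quad\text{for every }\mathbf d\in\mathcal C\text{ and }\mathbf w\in\mathcal T\cap\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}.\tag{2.2}$$

*Hence at most $2n$ linear programs decide local optimality, in time polynomial in the input size, with no restriction on $m$ or $r$.*

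*Proof* The vectors $\mathbf w$ in (2.2) generate $\mathcal T$, and $\mathcal C\subset\mathcal T$. Thus (2.2) implies (1.3).

Conversely, assume (1.3). By (1.4), it is enough to prove (2.2) for a circuit $\mathbf d\in\mathcal C$. Let $S$ be its support. The rows of $\mathbf A$ that vanish on $\mathbf d$, restricted to $S$, have rank $|S|-1$. Hence $|S|\le r+1$ and $q(\mathbf d)\ge0$. By (1.3), $q(\mathbf d)=0$.

Suppose $|S|\le r$. For each $j$, the form $q$ is positive semidefinite on $\mathbb R^{S\cup\{j\}}$ and vanishes at $\mathbf d$, so $(\mathbf Q\mathbf d)_j=0$. Thus $\mathbf Q\mathbf d=\mathbf 0$.

Suppose $|S|=r+1$. The same argument gives $(\mathbf Q\mathbf d)_j=0$ for $j\in S$. Moreover, $\mathbf A_S$ has rank $r$. By (2.1),

$$0\ge q(\mathbf d+\varepsilon(\mathbf w+\mathbf h))=2\varepsilon\,\mathbf w^{\mathsf T}\mathbf Q\mathbf d+\varepsilon^2q(\mathbf w+\mathbf h).$$

Dividing by $\varepsilon$ and letting $\varepsilon$ tend to zero gives (2.2). □

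For $r$-convex objectives, the answer depends on the critical cone.

**Proposition 2.2** *Suppose that $r\ge2$, $f$ is $r$-convex, and $\mathcal C$ has an interior point. Then the KKT point $\mathbf x^*$ is a local maximizer if and only if $\mathbf Q=\mathbf 0$.*

*Proof* Sufficiency is clear, so assume (1.3). By Carathéodory's theorem, for each $\mathbf d\in\mathcal C$ there is $\mathbf d'\in\mathcal T$ with $\mathbf A\mathbf d'=\mathbf A\mathbf d$ whose support indexes linearly independent columns. By (1.2), $\mathbf d'\in\mathcal C$. The $r$-dimensional cone $\mathbf A\mathcal C$ is therefore a finite union of cones $\mathbf A(\mathcal C\cap\mathbb R^S)$ with $|S|=r=\operatorname{rank}\mathbf A_S$. For one such $S$, the cone $\mathcal C\cap\mathbb R^S$ has dimension $r$.

On this cone $q$ is both nonnegative and nonpositive, so $q$ vanishes on $\mathbb R^S$. By 2-convexity, a zero diagonal entry of $\mathbf Q$ forces its entire row to vanish. Hence the rows indexed by $S$ are zero.

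Choose $\mathbf d\in\mathcal C$ with support exactly $S$, and let $j\notin S$. Since $\mathcal T$ has an interior point, it contains a vector $\mathbf w\in\{\pm\mathbf e_j\}$. By (2.1), $0\ge q(\mathbf d+\varepsilon(\mathbf w+\mathbf h))=\varepsilon^2Q_{jj}$. Since $Q_{jj}\ge0$, row $j$ is also zero. □

**Proposition 2.3** *For each fixed $m=r\ge1$, checking local optimality is coNP-hard for $r$-convex objectives that are not required to be edge-convex.*

*Proof* Let $\mathbf G$ be a symmetric integer matrix of order $N$. Deciding whether $\mathbf y^{\mathsf T}\mathbf G\mathbf y\le0$ for all $\mathbf y\ge\mathbf 0$ is coNP-hard [10]. Put $n=N+r$, and let $\mathbf y$ denote the first $N$ entries of $\mathbf x$. Restrict these entries to $[0,1]$ and the others to $[-1,1]$. Set $A_{ij}=j^{\,i-1}$, $\mathbf b=\mathbf 0$, $\mathbf c=\mathbf A^{\mathsf T}\mathbf 1$, and

$$q(\mathbf x)=\mathbf y^{\mathsf T}\mathbf G\mathbf y+\lambda\|\mathbf A\mathbf x\|^2,\qquad\lambda=\|\mathbf A\|^{2r-2}\sum_{i,j}|G_{ij}|.$$

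If $|S|=r$, then $\mathbf A_S$ is a nonsingular integer matrix, so its smallest singular value is at least $\|\mathbf A\|^{1-r}$. Hence $f$ is $r$-convex.

The origin is a KKT point with critical cone $\{\mathbf x:\mathbf A\mathbf x=\mathbf 0,\ \mathbf y\ge\mathbf 0\}$. On this cone $q(\mathbf x)=\mathbf y^{\mathsf T}\mathbf G\mathbf y$. Every $\mathbf y\ge\mathbf 0$ occurs, because the last $r$ columns of $\mathbf A$ are independent. The result follows from (1.3). □

## 3 A nearly convex example

We now construct hard instances that keep edge convexity. Fortune, Hopcroft and Wyllie [6] proved that the following problem is NP-complete: given a directed graph and distinct nodes $s_1,t_1,s_2,t_2$, decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We call such a pair of paths a *linkage*.

We may assume that the graph has no loops, that it has no arc $(t_1,s_2)$, and that each $t_i$ is reachable from $s_i$. Add the arc $a_1=(t_1,s_2)$, and then delete all nodes not reachable from $s_1$. Let $\nu$ be the number of arcs that remain, and put $\gamma=1/(4\nu)$. We call $s_1$ the *root*.

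Give each node a *stop*, which leaves that node and enters no node. An *action* is an arc or a stop, and its *tail* is the node that it leaves. Let $a_2$ be the stop at $t_2$. Introduce a variable $z_a$ for each action and a further variable $\tau$, subject to the balance equations

$$\sigma_v:=\sum_{a\text{ leaves }v}z_a\;=\;\tau\,\delta_v+\gamma\sum_{a\text{ enters }v}z_a\quad\text{for every node }v.\tag{3.1}$$

Here $\delta_v=1$ at the root and $\delta_v=0$ elsewhere. The equations determine the stop variables from $\tau$ and the arc variables, so their solution space has dimension $n=\nu+1$. As coordinates on this space we use

$$x_0=4\tau,\qquad x_a=4\tau+z_a\quad\text{for each arc }a.\tag{3.2}$$

Thus $\mathbf z$, $\tau$ and $\boldsymbol\sigma$ are linear functions of $\mathbf x\in\mathbb R^n$. Define $\mathbf A$ by $\mathbf A\mathbf x=-\mathbf z$. If $\mathbf z=\mathbf 0$, then $\tau=0$ and $\mathbf x=\mathbf 0$, so $r=n$. The instance is

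$$\mathcal P=\{\mathbf x:\mathbf A\mathbf x\le\mathbf 0,\ \mathbf 0\le\mathbf x\le\mathbf 1\},\qquad\mathbf x^*=\mathbf 0,\qquad f=q/2,$$

where

$$q(\mathbf x)=z_{a_1}z_{a_2}+\sum_v\pi_v,\qquad\pi_v=\sum_{a\text{ leaves }v}z_a^2-\sigma_v^2.\tag{3.3}$$

Note that $\pi_v=0$ whenever at most one action leaving $v$ has a nonzero value.

**Lemma 3.1** *The form $q$ is positive definite on every coordinate hyperplane of $\mathbb R^n$. In particular, it is positive definite on the hyperplane $\tau=0$.*

*Proof* By (3.2), $4|\tau|\le\|\mathbf z\|$ on each coordinate hyperplane. There, (3.1) gives

$$\|\boldsymbol\sigma\|\le|\tau|+\gamma\sum_{\text{arcs }a}|z_a|\le|\tau|+\gamma\sqrt\nu\,\|\mathbf z\|\le\tfrac12\|\mathbf z\|.$$

Since $z_{a_1}z_{a_2}\ge-\frac12\|\mathbf z\|^2$, we obtain $q(\mathbf x)=z_{a_1}z_{a_2}+\|\mathbf z\|^2-\|\boldsymbol\sigma\|^2\ge\frac14\|\mathbf z\|^2$. □

**Lemma 3.2** *The origin is a local maximizer if and only if the graph has no linkage.*

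*Proof* Summing (3.1) over all nodes gives

$$\tau=\sum_{\text{stops }a}z_a+(1-\gamma)\sum_{\text{arcs }a}z_a.$$

Hence $\mathbf z\ge\mathbf 0$ implies $\mathbf x\ge\mathbf 0$. Since $\nabla f(\mathbf 0)=\mathbf 0$, the critical cone is $\{\mathbf x:\mathbf z\ge\mathbf 0\}$. The same identity shows that this cone is generated by the bounded polyhedron $\mathcal Z=\{\mathbf x:\mathbf z\ge\mathbf 0,\ \tau=1\}$. By Lemma 3.1, $q$ is convex on $\mathcal Z$. Therefore (1.3) holds if and only if $q\le0$ at every vertex of $\mathcal Z$.

Consider a vertex. Let $S$ be the support of $\mathbf z$, and let $U=\{v:\sigma_v>0\}$. The columns of the system (3.1) indexed by $S$ are linearly independent. Their nonzero entries lie in rows indexed by $U$, because a node with positive inflow has positive outflow. Hence $|S|\le|U|$. Each node of $U$ is the tail of at least one action in $S$, and therefore of exactly one. All $\pi_v$ vanish, and

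$$q=z_{a_1}z_{a_2}\ge0\quad\text{at every vertex of }\mathcal Z.\tag{3.4}$$

Follow the actions of $S$ from the root, and let $U'$ be the set of nodes of $U$ that this walk misses. Every arc of $S$ that enters $U'$ has its tail in $U'$. Summing (3.1) over $U'$ gives $\sum_{v\in U'}\sigma_v\le\gamma\sum_{v\in U'}\sigma_v$, so $U'$ is empty. Thus the walk uses all of $S$.

If $q>0$ at the vertex, then the walk uses $a_1$ and stops at $t_2$. It repeats no node, since otherwise it would cycle forever. Deleting $a_1$ from it leaves a linkage.

Conversely, a linkage together with $a_1$ forms a simple path from $s_1$ to $t_2$. Append $a_2$, and give the successive actions the values $1,\gamma,\gamma^2,\dots$. With all other values zero, this is a point of $\mathcal Z$ at which $q=z_{a_1}z_{a_2}>0$. □

It remains to extend the inequality in (3.4) to all circuits, including those with entries of both signs.

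**Lemma 3.3** *The function $f$ is circuit convex.*

*Proof* Let $\mathbf x$ be a circuit. If some coordinate is zero, then Lemma 3.1 applies. Otherwise $\tau\ne0$, and we scale so that $\tau=1$. Let $S$ be the support of $\mathbf z$. The rows of $\mathbf A$ that vanish on $\mathbf x$ have rank $n-1$, so the solutions of (3.1) with $\mathbf z$ supported in $S$ form a line. In particular, no nonzero solution of this kind has $\tau=0$. The columns of (3.1) indexed by $S$ are therefore linearly independent.

Form an undirected multigraph $\Gamma$ from the actions in $S$ and the nodes that they meet. Regard a stop as a half-edge contributing one to the degree of its tail. The graph has three properties:

- It contains the root, and every other node has degree at least two, by (3.1).
- It is connected, since a component without the root would give a nonzero solution with $\tau=0$.
- It has no more actions than nodes, by linear independence.

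Thus $\Gamma$ is either a tree with at most one stop, or a graph with one cycle and no stop. By the degree condition, it is a path from the root followed by either a stop or a cycle. The path may have length zero.

At a node of degree two other than the root, with actions $a$ and $a'$, equation (3.1) reads

$$\begin{aligned}z_{a'}&=\gamma z_a&&\text{if }a\text{ enters and }a'\text{ leaves},\\ z_{a'}&=-z_a&&\text{if both enter or both leave}.\end{aligned}\tag{3.5}$$

Along a chain of such nodes, two actions therefore have the same sign exactly when they point the same way. Call such a node a *fork* if both actions leave it. At a fork $\pi_v=2z_a^2$, and at any other such node $\pi_v=0$. From (3.5) we also obtain the following fact.

(F) If $a$ leaves a node of degree two other than the root, and the other action $a'$ at that node satisfies $|z_{a'}|\le|z_a|$, then the node is a fork.

*Case 1: the path ends in a stop.* The root has degree one and all other nodes have degree two, so every $\pi_v\ge0$. We may assume that $z_{a_1}z_{a_2}<0$. Then the stop is $a_2$. A stop points away from the root, so $a_1$ points toward the root.

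Choose $a$ maximizing $|z_a|$ on the segment from $a_1$ to $a_2$. The two end actions point out of this segment, so the other action at the tail $v$ of $a$ also belongs to the segment. By (F), $v$ is a fork. Hence $\pi_v=2z_a^2\ge|z_{a_1}z_{a_2}|$, and $q(\mathbf x)\ge0$.

*Case 2: the path ends in a cycle.* Now $z_{a_2}=0$. Let $w$ be the node where the path meets the cycle. We have $\pi_v\ge0$ for all $v\ne w$. There are four possibilities for the actions of $S$ at $w$.

1. At most one leaves $w$. Then $\pi_w=0$.
2. Three leave $w$. Then $w$ is not the root and $\sigma_w=0$, so $\pi_w>0$.
3. Exactly two leave $w$, and they are the cycle arcs $a$ and $a'$. They point opposite ways around the cycle, so $\pi_w=-2z_az_{a'}>0$.
4. The path arc and one cycle arc leave $w$, and the other cycle arc $a'$ enters $w$. Then $w$ is not the root and $\sigma_w=\gamma z_{a'}$. Choose $a$ maximizing $|z_a|$ on the cycle. By (F), its tail is either $w$ or a fork. In both cases, $\sum_v\pi_v\ge z_a^2-\gamma^2z_{a'}^2>0$.

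In each case $q(\mathbf x)\ge0$. □

**Theorem 3.4** *When $m$ and $r$ are part of the input, checking local optimality in (1.1) is strongly coNP-hard, even for instances with all of the following properties:*

1. *$f$ is circuit convex, and hence edge-convex for every choice of $\mathbf b$, $\boldsymbol\ell$ and $\mathbf u$.*
2. *Every proper principal submatrix of $\mathbf Q$ is positive definite. In particular, $f$ is $(r-1)$-convex and $\mathbf Q$ has at most one negative eigenvalue.*
3. *$\mathcal P$ has an interior point and $\nabla f(\mathbf x^*)=\mathbf 0$.*

*Proof* The construction takes polynomial time. After we multiply $\mathbf A$ by $4\nu$ and $\mathbf Q$ by $32\nu^2$, their entries are integers bounded by a polynomial in $\nu$. Lemma 3.2 therefore gives strong coNP-hardness. Property 1 is Lemma 3.3. Property 2 follows from Lemma 3.1 and eigenvalue interlacing.

To find an interior point, require the outflow of each node to be divided equally among its actions. With $\tau=1$, (3.1) becomes $\boldsymbol\sigma=\boldsymbol\delta+\gamma\mathbf M\boldsymbol\sigma$. Here $\mathbf M$ is nonnegative, its column sums are at most one, and $M_{wv}>0$ for each arc $(v,w)$. The solution $\sum_{i\ge0}(\gamma\mathbf M)^i\boldsymbol\delta$ is positive because every node is reachable from the root. Hence $\mathbf z>\mathbf 0$ and $\mathbf x>\mathbf 0$, and a small positive multiple of $\mathbf x$ is interior to $\mathcal P$. □

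Under property 3, the critical cone has an interior point. Combining Theorem 3.4 with Proposition 2.2 gives an exact threshold.

**Corollary 3.5** *Consider instances in which $r\ge2$ is part of the input, $\mathcal P$ has an interior point, $\nabla f(\mathbf x^*)=\mathbf 0$, and $f$ is edge-convex and $k$-convex. Checking local optimality takes polynomial time for $k\ge r$, and is strongly coNP-hard for $k=r-1$.*

**Remark** In the hyperplane $\tau=1$, the inequality $q\le0$ defines an ellipsoid. By (3.4), no vertex of $\mathcal Z$ lies in its interior. Thus it is coNP-hard to decide whether a polytope given by inequalities is inscribed in a given ellipsoid, even when no vertex lies inside. In the example, the inequalities (1.5) with $\mathbf d^1=\mathbf d^2$ imply all the others, so the difficulty lies in finding a single edge along which $f$ increases.

## 4 A fixed number of constraints

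We next determine the order of the number of inequalities needed in (1.5). The upper bound adapts to cones the argument of Tardella [14] that an edge-convex function has a vertex maximizer.

**Lemma 4.1** *Let $\mathcal G$ be a pointed polyhedral cone. Suppose that $q$ vanishes on its extreme rays, and that $(\mathbf d^1)^{\mathsf T}\mathbf Q\mathbf d^2\le0$ whenever $\mathbf d^1$ and $\mathbf d^2$ generate a two-dimensional face. Then $q\le0$ on $\mathcal G$.*

*Proof* We use induction on the dimension of a face. Dimensions up to two are immediate. In a larger face, take generators $\mathbf d^1,\mathbf d^2$ of one of its two-dimensional faces, and put $\mathbf g=\mathbf d^1-\mathbf d^2$. Then $q(\mathbf g)=-2(\mathbf d^1)^{\mathsf T}\mathbf Q\mathbf d^2\ge0$.

Since $\mathbf d^1$ and $\mathbf d^2$ are extreme, neither $\mathbf g$ nor $-\mathbf g$ lies in $\mathcal G$. The line with direction $\mathbf g$ through any point of the face therefore meets the face in a bounded segment, whose endpoints lie in smaller faces. On this segment $q$ is convex, and it is nonpositive at the endpoints. □

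**Proposition 4.2** *For fixed $m$, there is a set of $O(n^{r+2})$ of the pairs in (1.5), depending only on $\mathcal P$ and $\mathcal C$, whose inequalities imply (1.3) for every edge-convex objective.*

*Proof* Let $\mathcal L=\mathcal C\cap(-\mathcal C)$, and let $l=\dim\mathcal L$. By (1.4), each face of $\mathcal C$ is generated by the elements of $\mathcal D$ that it contains. In each face of dimension $l+1$, choose a representative in $\mathcal D\setminus\mathcal L$. Also choose bases of $\mathcal L$ and of $\operatorname{span}\mathcal C$ from $\mathcal C\cap\mathcal D$. Retain the following pairs:

1. $(\pm\mathbf d^1,\mathbf d^2)$, with $\mathbf d^1$ in the first basis and $\mathbf d^2$ in the second;
2. $(\mathbf d,\mathbf d)$, for each representative $\mathbf d$;
3. the two representatives in each face of dimension $l+2$.

The first group of inequalities says that $(\mathbf d^1)^{\mathsf T}\mathbf Q\mathbf d^2=0$ on $\mathcal L\times\operatorname{span}\mathcal C$. We may therefore replace vectors of $\mathcal C$ by their projections onto $\mathcal L^\perp$. The other two groups, together with edge convexity, give the hypotheses of Lemma 4.1 for $\mathcal G=\mathcal C\cap\mathcal L^\perp$. This proves (1.3).

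The first group has at most $2n^2$ pairs. To count the others, let $F$ be the set of coordinates that are unrestricted in $\mathcal T$. Then $l\le|F|$. Given a face, let $J$ be the set of the other coordinates that are not identically zero on it. The span of the face contains $\{\mathbf d\in\mathbb R^{F\cup J}:\mathbf A\mathbf d=\mathbf 0\}$, so its dimension is at least $|F|+|J|-r$. A face of dimension at most $l+2$ thus has $|J|\le r+2$.

A face is determined by $J$ and by the rows of $\mathbf A$ that vanish on it. Hence there are at most $2^m(n+1)^{r+2}$ such faces. □

The next theorem shows that the order $n^{m+2}$ cannot be reduced, even with nonlinear inequalities and case distinctions.

**Theorem 4.3**

1. *Let $m,N\ge1$ and $n=(m+2)N$. There are a polyhedron $\mathcal P$ of the form (1.1) and a vector $\mathbf c$ with the following property. Suppose that a Boolean combination of sign conditions on polynomials in the entries of $\mathbf Q$ characterizes local optimality of the origin for all circuit convex objectives. Then the degrees of these polynomials sum to at least $N^{m+2}$.*
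2. *Assume the exponential time hypothesis. Then no algorithm checks local optimality for circuit convex objectives in time $\varphi(m)L^{o(m)}$, where $L$ is the input length and $\varphi$ is any computable function.*

*Proof* Choose $p,p'\ge1$ with $p+p'=m+2$. Write $\mathbf x=(\mathbf y,\mathbf w)$, where $\mathbf y$ has $p$ blocks and $\mathbf w$ has $p'$ blocks, each of length $N$. Take the box $\mathbf 0\le\mathbf x\le\mathbf 1$, and let $\mathbf A\mathbf x\le\mathbf 0$ consist of the $m$ inequalities

$$\mathbf 1^{\mathsf T}\mathbf y_1\le\dots\le\mathbf 1^{\mathsf T}\mathbf y_p,\qquad\mathbf 1^{\mathsf T}\mathbf w_1\le\dots\le\mathbf 1^{\mathsf T}\mathbf w_{p'}.$$

For an arbitrary matrix $\mathbf R$, put $f(\mathbf x)=\mathbf 1^{\mathsf T}\mathbf A\mathbf x+\mathbf y^{\mathsf T}\mathbf R\mathbf w$. No constraint involves both $\mathbf y$ and $\mathbf w$, so each circuit has $\mathbf y=\mathbf 0$ or $\mathbf w=\mathbf 0$. Hence $f$ is circuit convex.

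The origin is a KKT point with $\mathcal C=\{\mathbf x\ge\mathbf 0:\mathbf A\mathbf x=\mathbf 0\}$. For a tuple $\alpha$ with entries in $\{1,\dots,N\}$, let $\boldsymbol\chi(\alpha)=(\mathbf e_{\alpha_1},\mathbf e_{\alpha_2},\dots)$. These vectors are the vertices of a product of simplices, so they generate the nonnegative vectors with equal block sums. By (1.3), the origin is a local maximizer if and only if

$$\boldsymbol\chi(\alpha)^{\mathsf T}\mathbf R\,\boldsymbol\chi(\beta)\le0\quad\text{for all }\alpha\in\{1,\dots,N\}^p,\ \beta\in\{1,\dots,N\}^{p'}.\tag{4.1}$$

For part 1, note that (4.1) defines a polyhedral cone of matrices with $-\mathbf 1\mathbf 1^{\mathsf T}$ in its interior. Put $\theta=1-1/(2pp')$. The matrix $\boldsymbol\chi(\alpha)\boldsymbol\chi(\beta)^{\mathsf T}-\theta\mathbf 1\mathbf 1^{\mathsf T}$ violates only the inequality indexed by $(\alpha,\beta)$. Hence the cone has $N^{m+2}$ facets.

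Restrict the given polynomials to this family of Hessians, and discard those that become identically zero. At each boundary point of the cone, one of the remaining polynomials must vanish, since otherwise all signs would be constant nearby. Their product therefore vanishes on every facet. It is divisible by each of the $N^{m+2}$ pairwise nonproportional linear forms in (4.1), which proves part 1.

For part 2, let $\mathbf H$ be the adjacency matrix of a simple graph on $N$ nodes, and take $p=p'=\kappa$. Let $\mathbf R+\theta\mathbf 1\mathbf 1^{\mathsf T}$ have identity matrices as its diagonal blocks and $\mathbf H$ as every other block. The left side of (4.1) is positive exactly when $\alpha=\beta$ and $\alpha_1,\dots,\alpha_\kappa$ are pairwise adjacent. Thus the origin is a local maximizer if and only if the graph has no clique of size $\kappa$.

Here $m=2\kappa-2$, and $L$ is polynomial in $\kappa N$. Under the exponential time hypothesis, such a clique cannot be detected in time $\psi(\kappa)N^{o(\kappa)}$ for any computable $\psi$ [3]. This proves part 2. □

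Part 1 is unconditional. It concerns the length of a condition without auxiliary variables, and does not by itself bound the running time of an algorithm.

## 5 Conclusions

The edge test of [9] can be improved in two ways. For $(r+1)$-convex quadratics it can be replaced by $2n$ linear programs, for any number of constraints (Theorem 2.1). For edge-convex quadratics and fixed $m$, the number of inequalities can be reduced from $O(n^{2m+2})$ to $O(n^{m+2})$ (Proposition 4.2).

The examples limit both improvements. With unrestricted $r$, checking local optimality is strongly coNP-hard for objectives that are circuit convex and $(r-1)$-convex (Theorem 3.4). For fixed $m$, the order $n^{m+2}$ is optimal among conditions without auxiliary variables. Under the exponential time hypothesis, no algorithm has an exponent sublinear in $m$ (Theorem 4.3).

One case is not settled here: objectives that are both edge-convex and $r$-convex, with $r$ part of the input and a critical cone that has no interior point. Proposition 2.3 shows that, unless P = NP, a polynomial-time test for this case would have to use edge convexity.
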